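\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\res}{\mathrm{res}}

\title{Maintaining Tyler's M-estimator\\ at the Cost of the Sample Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a point is added to or removed from a dataset in $\reals^p$, the sample covariance and its inverse can be updated in $O(p^2)$ time. Tyler's M-estimator, the standard robust substitute, has no such recursion, because one new point changes the weights of all $n$ others. We show that it can nevertheless be maintained under insertions and deletions in expected amortized time $\tO(p^2)$, to relative spectral error $\sqrt{p/n}$, which is the order of its statistical error. The updates are fixed in advance but follow no stochastic model. We require only that the datasets have a constant spectral gap and that $n/p$ exceeds a polylogarithm. The update time does not depend on the condition number of the estimator. The algorithm tracks a coarse solution by geodesic Frank-Wolfe steps and refines it through layers of randomly rounded weights, of which only polylogarithmically many change per update. We also show, with no gap assumption, that on a fixed dataset Tyler's equation can be solved to relative error $\sqrt{p/n}$ in \emph{total} time $\tO(np+p^3)$, up to a factor polylogarithmic in the condition number. Here the solution is returned as a weighting of the data.
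\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a collection of $n$ nonzero vectors in $\reals^p$, $p\geq 2$, and for $Q\succ 0$ write $q_x(Q)=x^{\top}Q^{-1}x$. Tyler's M-estimator (TME) \cite{tyler} of $X$ is a fixed point $Q^*\succ 0$ of the map
\begin{align}\label{eq:T}
T_X(Q):=\frac{p}{|X|}\sum_{x\in X}\frac{xx^{\top}}{q_x(Q)}.
\end{align}
Every dataset in this paper is assumed to satisfy the usual existence condition.
\begin{assumption}\label{ass:TME}
Each nonzero proper subspace $\mathcal{L}\subset\reals^p$ contains fewer than $|X|\dim(\mathcal{L})/p$ points of $X$.
\end{assumption}
Under this condition $Q^*$ is unique up to scale, and we normalize it to have trace $p$. It minimizes the scale-invariant function
\begin{align*}
f_X(Q):=\frac{p}{|X|}\sum_{x\in X}\log q_x(Q)+\log\det Q,
\end{align*}
see \cite{wiesel}. For samples from any elliptical distribution, the TME estimates the shape matrix to relative spectral error $O(\sqrt{p/n})$, and this is optimal \cite{franks,lau}. An algorithm that is to preserve the statistical value of $n$ samples must therefore reach accuracy $\sqrt{p/n}$. We call this the \emph{statistical precision}.

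Tyler's fixed-point iterations (FPI), $Q\gets T_X(Q)$, cost $O(np^2)$ each. To avoid this cost, Danon and Garber \cite{danon} introduced Frank-Wolfe methods whose iterations are rank-one updates. Their geodesic variant with away-steps (GAFW) takes $\tO(np+p^3)$ time per iteration. A generic target requires $\Omega(p)$ rank-one updates, however, so the total time is still at least $np^2$. The implicit Newton method of Jambulapati, Li and Tian \cite{jlt} takes $n^{1+o(1)}p^{\omega-1}$ time on polynomially conditioned inputs, where $\omega$ is the exponent of matrix multiplication. Standard sketching \cite{drineas} performs one iteration to accuracy $\epsilon$ in time $\tO((np+p^3)/\epsilon^2)$, which gains nothing at the statistical precision.

The price of robustness is much higher when the data change, as they do in a sliding window. The sample covariance and its inverse then need one Sherman-Morrison step per point. The methods above need at least one pass over the data each time the estimate is refreshed, and $O(\epsilon n/p)$ updates can move the TME by $\epsilon$. Recursive estimators based on stochastic approximation are available \cite{zhou,guillot}, but they are analyzed on i.i.d.\ streams and do not track the TME of the current dataset. We know of no earlier algorithm that does so at the statistical precision with update time polylogarithmic in $n$.

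This paper shows that in both settings the TME costs about as much as the sample covariance.
\begin{itemize}
\item \textbf{Changing data (Theorem \ref{thm:main}).} If the datasets have a constant spectral gap (Definition \ref{def:gap}), then the TME and its inverse can be maintained explicitly, to relative spectral error $\epsilon$, in expected amortized time
\[
\tO\Big(p^2\big(1+\epsilon^{-1}\sqrt{p/n}\big)\Big)
\]
per insertion or deletion. This is $\tO(p^2)$ at any fixed fraction of the statistical precision.
\item \textbf{Fixed data (Theorem \ref{thm:static}).} Under Assumption \ref{ass:TME} alone, weights $w_x$ for which $\sum_x w_xxx^{\top}$ solves Tyler's equation to relative error $\epsilon$ can be found in time $\tO(np+p^3+p^2/\epsilon^2)$, up to a factor polylogarithmic in the condition number. At the statistical precision the whole computation costs as much as polylogarithmically many GAFW iterations. It is nearly linear in the size of the data when $n\geq p^2$.
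\end{itemize}
Table \ref{table:res} compares the bounds.

\begin{table}[t]
\centering\footnotesize
\caption{Time to reach accuracy $\sqrt{p/n}$, for a constant spectral gap and a polynomial condition number, ignoring logarithms. Update times of earlier methods come from rerunning them once every $\sqrt{n/p}$ updates. The Frank-Wolfe entries count only steps that are unavoidable in the worst case. On fixed data our output is a list of weights.}\label{table:res}
\medskip
\begin{tabular}{|c|c|c|}
\hline
method & fixed data, total time & changing data, time per update\\ \hline
FPI \cite{tyler} & $np^2$ & $n^{1/2}p^{5/2}$\\ \hline
Frank-Wolfe variants \cite{danon} & at least $np^2$ & at least $n^{1/2}p^{3/2}$\\ \hline
implicit Newton \cite{jlt} & $n^{1+o(1)}p^{\omega-1}$ & $n^{1/2+o(1)}p^{\omega-1/2}$\\ \hline
this paper & $np+p^3$ (Theorem \ref{thm:static}) & $p^2$ (Theorem \ref{thm:main})\\ \hline
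\end{tabular}
\end{table}

Both results rest on the same principle: the weights $1/q_x$ need to be unbiased, but they need not be accurate. Independent errors of constant size in the weights change the matrix by only about $\sqrt{p/n}$. The difficulty is that the weights are defined by a fixed-point equation, which feeds these errors back into themselves.

Several of our tools are borrowed. The rank-one step and its descent inequality are from \cite{danon}. The analysis of scatter iterations in Thompson's metric follows \cite{sra}, and the spectral gap was brought to this problem by \cite{franks}. Rounding to a randomly shifted grid is classical dithering \cite{schuchman}. Unbiased sketches of leverage scores appear in cutting-plane methods \cite{lsw}, and sketches that detect which scores have changed appear in interior-point methods \cite{blss}. Further credits for the fixed-data algorithm are given in Section \ref{sec:static}.

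We count exact operations on real numbers, including $\exp$, $\log$ and floor. The letters $C,c$ denote large and small positive universal constants, and $\tO$ hides factors polylogarithmic in the parameters of a statement. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The Thompson and Hilbert distances between $Q,R\succ 0$ are
\begin{align*}
d(Q,R):=\min\{a\geq 0 : e^{-a}R\preceq Q\preceq e^{a}R\},\qquad
d_H(Q,R):=\log\frac{\lambda_{\max}(R^{-1}Q)}{\lambda_{\min}(R^{-1}Q)}.
\end{align*}
We always have $d_H\leq 2d$, and $d\leq d_H$ for matrices of equal trace or equal determinant. Thus $d_H(Q,Q^*)\leq\epsilon$ implies that $Q$, rescaled to trace $p$, lies between $e^{-\epsilon}Q^*$ and $e^{\epsilon}Q^*$. We set
\begin{align*}
M_X(Q):=Q^{-1/2}T_X(Q)Q^{-1/2},\qquad \res(Q):=d(Q,T_X(Q))=\|\log M_X(Q)\|,
\end{align*}
and drop the subscript $X$ when it is clear. The geodesic gradient of $f$ is $I-M(Q)$. The map $T$ preserves the order $\preceq$ and is homogeneous, so it is nonexpansive in both distances. It also preserves every order interval $[aQ^*,a'Q^*]$, and hence
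\begin{align}\label{eq:interval}
d(T^j(Q),Q)\leq d_H(Q,Q^*)\qquad\text{for all } j\geq 0.
\end{align}

\begin{definition}[Spectral gap]\label{def:gap}
Let $u_x$ be the unit vector along $Q^{*-1/2}x$, and for symmetric $Z$ let $\mA(Z)=\frac{p}{|X|}\sum_x(u_x^{\top}Zu_x)u_xu_x^{\top}$. The spectral gap of $X$ is
\[
\sigma(X):=1-\max\{\langle Z,\mA(Z)\rangle : \trace(Z)=0,\ \|Z\|_F=1\}.
\]
\end{definition}
This is the geodesic strong convexity constant of $f$ at $Q^*$. It is positive under Assumption \ref{ass:TME}. Indeed, $\langle Z,Z-\mA(Z)\rangle=\frac{p}{|X|}\sum_x\min_{z\in\reals}\|(Z-zI)u_x\|^2$ vanishes only if every $u_x$ is an eigenvector of $Z$, and for nonscalar $Z$ some eigenspace would then contain too many points. The next lemma is proved in Appendix \ref{app:intro}.

\begin{lemma}\label{lem:contract}
Suppose $\sigma(X)\geq\sigma$, and let $D=\lceil\sigma^{-1}\log(16p)\rceil$ and $\rho=d_H(Q,Q^*)$. Then
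\[
d_H(T^D(Q),Q^*)\leq\max\{\rho/2,\ \rho-1/4\}.
\]
If $\res(Q)<1/(8D)$, then $\rho\leq 4D\,\res(Q)$.
\end{lemma}

\section{A Frank-Wolfe-based Algorithm for Maintaining Tyler's M-estimator}\label{sec:alg}

We are given a dataset $X_0$ and then $m$ updates, one at a time. Update $k$ turns $X_{k-1}$ into $X_k$ by inserting or deleting a single point. Repeated vectors count as different points. The points of $X_{k-1}\cap X_k$ are the \emph{survivors} of the update, and $Q_k^*$ is the TME of $X_k$. For an accuracy $\epsilon\leq 1/2$, a failure probability $\delta\leq 1/2$, and $D$ as in Lemma \ref{lem:contract}, set
\begin{gather*}
H=D\lceil\log_2(2/\epsilon)\rceil,\qquad r=\frac{1}{H},\qquad \gamma=\frac{r}{8D},\qquad b=\Big\lfloor\frac{\gamma n}{2p}\Big\rfloor,\\
\eta=\min\Big\{\frac{1}{H^2},\ \frac{c\,\epsilon\sqrt{n/p}}{H\sqrt{\log(pH(m+1)/\delta)}}\Big\}.
\end{gather*}

\begin{assumption}\label{ass:stream}
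The updates do not depend on the random choices of the algorithm. For all $k$ we have $n\leq|X_k|\leq 2n$ and $\sigma(X_k)\geq\sigma$, where $n\geq CpH^2$.
\end{assumption}

In particular $r\leq 1/8$ and $b\geq 1$. A sample of size $n\geq Cp$ from any elliptical distribution has gap $\Omega(1)$ with probability $1-e^{-\Omega(n)}$ \cite[proof of Theorem 1.2]{lau}. The following observation, proved in Appendix \ref{app:alg}, covers windows that contain outliers or change points. It suffices that a constant fraction of the window has a constant gap and a TME within a constant factor of the TME of the whole window.

\begin{observation}\label{obs:subset}
If $Y\subseteq X$ have TMEs $Q_Y^*$ and $Q_X^*$, then $\sigma(X)\geq\frac{|Y|}{|X|}e^{-d_H(Q_X^*,Q_Y^*)}\sigma(Y)$.
\end{observation}

For $U$ uniform on $[0,1)$, let $\lfloor a\rfloor_U:=\eta(\lfloor a/\eta+U\rfloor-U)$. This rounds $a$ down to the shifted grid $\eta(\mathbb{Z}-U)$. For fixed reals $a,a'$,
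\begin{align}\label{eq:dither}
a-\lfloor a\rfloor_U\ \text{is uniform on }[0,\eta),\qquad \E\big|\lfloor a\rfloor_U-\lfloor a'\rfloor_U\big|=|a-a'|.
\end{align}
Algorithm \ref{alg:main} defines the quantities that we maintain. Its inner loop is not executed literally, see Section \ref{sec:implement}. A superscript $k$ marks the value of a quantity after update $k$.

\begin{algorithm}[t]
\caption{Maintaining Tyler's M-estimator}\label{alg:main}
\begin{algorithmic}
\State Input: $X_0$, and $P\succ 0$ with $\det P=1$ and $\|I-M_{X_0}(P)\|\leq\gamma/2$
\State Each point $x$ draws independent uniform offsets $U_{1,x},\dots,U_{H,x}$ once, when it appears
\For{$k=0,1,\dots,m$}
\If{$k$ is a positive multiple of $b$} \Comment{a run of GAFW}
\Loop
\State find a unit $u$ such that $L:=u^{\top}(I-M_{X_k}(P))u$ has $|L|\geq\frac12\|I-M_{X_k}(P)\|$
\State \textbf{if} $|L|\leq\gamma/4$ \textbf{then} leave the loop
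\State $P\gets P-L\,P^{1/2}uu^{\top}P^{1/2}$
\EndLoop
\State rescale $P$ to determinant $1$
\EndIf
\State $R_0\gets P$
\For{$\ell=1,\dots,H$} \Comment{the layers}
\State $w_{\ell,x}\gets\exp\big(\lfloor-\log q_x(R_{\ell-1})\rfloor_{U_{\ell,x}}\big)$ for $x\in X_k$, \quad $R_{\ell}\gets\sum_{x\in X_k}w_{\ell,x}\,xx^{\top}$
\EndFor
\State output $R_H$ and $R_H^{-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph*{The pilot:} The matrix $P$ follows the TME to the coarse accuracy $r$. A Frank-Wolfe step reads all the data, but one is needed only about once every $n/p$ updates. Low-rank steps are essential here, since a full fixed-point iteration at the same frequency would cost $p^3$ per update.

\paragraph*{The layers:} Each layer applies one fixed-point iteration to the previous layer and rounds the weights. Rounding makes the weights change rarely. A layer never influences its own input, so its rounding errors are independent and average out.

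We measure the total movement of layer $\ell$ by
\begin{align*}
V_{\ell}:=\sum_{k=1}^m\sum_{x\in X_{k-1}\cap X_k}\Big|\log\frac{q_x(R_{\ell}^k)}{q_x(R_{\ell}^{k-1})}\Big|,\qquad
W_{\ell}:=\sum_{k=1}^m\sum_{x\in X_{k-1}\cap X_k}\Big|\log\frac{w_{\ell,x}^k}{w_{\ell,x}^{k-1}}\Big|.
\end{align*}
The remaining statements of this section are proved in Appendix \ref{app:alg}.

\begin{lemma}[The pilot]\label{lem:pilot}
With probability at least $1-\delta/3$, the pilot takes total time $\tO((m+n)p^2D^2H)$, it satisfies $d_H(P^k,Q_k^*)\leq r$ and $d(P^k,P^{k-1})\leq 2r$ for all $k$, and $V_0=O((m+n)D^2)$.
\end{lemma}

The pilot does not depend on the offsets. From now on we condition on a trajectory of the pilot for which Lemma \ref{lem:pilot} holds.

Fix an update $k$ and a layer $\ell\geq 1$, and give absent points weight zero. An \emph{intermediate matrix} is a sum $R=\sum_{x}w_xxx^{\top}$ in which every $w_x$ lies between $w_{\ell,x}^{k-1}$ and $w_{\ell,x}^{k}$. Let $\bar w_x$ be the larger of these two values.

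\begin{lemma}[The layers stay balanced]\label{lem:balance}
For every choice of the offsets, $d_H(R_{\ell}^k,Q_k^*)\leq 5r$ for all $k$ and $\ell$. Moreover, every intermediate matrix $R$ satisfies
\begin{align}\label{eq:balance}
\sum_{x\in X_{k-1}\cup X_k}\frac{xx^{\top}}{q_x(R)}\preceq e^{Cr}\frac{|X_k|}{p}R,\qquad
\max_x\ \bar w_x\,q_x(R)\leq e^{Cr}\frac{p}{|X_k|}.
\end{align}
\end{lemma}

\subsection{Efficient implementation of the layers}\label{sec:implement}

We pass the changes of layer $\ell$ to layer $\ell+1$ as a sequence of small rank-one steps. After each step we must find the points whose value $-\log q_x(R_{\ell})$ has crossed a grid point, without visiting all $n$ points. Three facts make this possible.
\begin{enumerate}
\item One step moves each value by only $O(\eta p/n)$. A point far from the grid can therefore be ignored for many steps, and only $\tO(p)$ points need attention per step.
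\item A running sketch of the steps estimates the total movement of any one $q_x$ in $\tO(p)$ time.
\item An exact evaluation of $q_x$ costs $O(p^2)$, but it is needed only when this movement is comparable to the distance from the grid. That happens $O(\log n)$ times per step in expectation.
\end{enumerate}

\begin{theorem}\label{thm:implement}
The layers admit an implementation with the following property. On an event $\mathcal{E}$ of probability at least $1-\delta/3$, it maintains exactly the weights $w_{\ell,x}$ and the matrices $R_{\ell},R_{\ell}^{-1}$ of Algorithm \ref{alg:main} for all $\ell\geq 1$, and
\[
\E[\mathrm{time}\cdot 1_{\mathcal{E}}]=\tO\Big(Hnp^2+\frac{p^2}{\eta}\sum_{\ell=1}^H(m+\E W_{\ell})\Big).
\]
\end{theorem}

\section{Accuracy and Update Time of Algorithm \ref{alg:main}}\label{sec:main}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption \ref{ass:stream} there is an event of probability at least $1-\delta$ on which
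\[
d_H(R_H^k,Q_k^*)\leq\epsilon\qquad\text{for all }k=0,\dots,m.
\]
Conditioned on this event, the expected total running time of Algorithm \ref{alg:main} is
\[
\tO\Big((m+n)\,p^2\Big(\frac{1}{\sigma^5}+\frac{\sqrt{p/n}}{\sigma^4\,\epsilon}\Big)\Big).
\]
\end{theorem}

\begin{remark}
The condition number $\kappa$ of $Q_0^*$ enters only in finding the initial $P$. By Lemma \ref{lem:contract} and \eqref{eq:interval}, $\tO(\sigma^{-1}(1+\log\kappa))$ fixed-point iterations from $I$ suffice. The later matrices $Q_k^*$ may be arbitrarily ill-conditioned.
\end{remark}

The main danger is that changes multiply from layer to layer. A loss of a constant factor per layer would give a running time exponential in $H$. The key lemma shows that the loss is only $1+O(1/H)$, because the pilot keeps the Jacobian of the iteration close to a doubly stochastic matrix.

\begin{lemma}\label{lem:key}
For every $\ell\geq 1$ we have $\E W_{\ell}=\E V_{\ell-1}$ and $V_{\ell}\leq e^{2Cr}(W_{\ell}+m)$. Consequently,
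\[
\E W_{\ell}=O\big((m+n)(D^2+H)\big)\qquad\text{for all }\ell\leq H.
\]
\end{lemma}

\begin{proof}
The whole trajectory of $R_{\ell-1}$ is independent of the offsets of layer $\ell$, so the first claim follows from \eqref{eq:dither}.

For the second claim, fix an update $k$. Join $R_{\ell}^{k-1}$ to $R_{\ell}^k$ by the path $R(t)=\sum_yw_y(t)yy^{\top}$, $t\in[0,1]$, where $\log w_y(t)$ is affine in $t$ for survivors and $w_y(t)$ is affine for the inserted or deleted point. Put $\Delta_y=|\log(w_{\ell,y}^k/w_{\ell,y}^{k-1})|$ for survivors and $\Delta_y=1$ for the remaining point. In both cases $|w_y'(t)|\leq\bar w_y\Delta_y$. If $u_x$ is the unit vector along $R(t)^{-1/2}x$, then
\begin{align*}
\frac{d}{dt}\log q_x(R(t))=-\sum_yw_y'(t)\frac{(x^{\top}R(t)^{-1}y)^2}{q_x(R(t))}=-\sum_yw_y'(t)\,q_y(R(t))\,(u_x^{\top}u_y)^2.
\end{align*}
Each $R(t)$ is an intermediate matrix. The first inequality in \eqref{eq:balance} gives $\sum_x(u_x^{\top}u_y)^2\leq e^{Cr}|X_k|/p$. Together with the second inequality, this yields
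\begin{align}\label{eq:l1}
\sum_x\Big|\frac{d}{dt}\log q_x(R(t))\Big|\leq e^{2Cr}\sum_y\frac{|w_y'(t)|}{\bar w_y}\leq e^{2Cr}\sum_y\Delta_y.
\end{align}
Integrating over $t$ and summing over $k$ proves the second claim.

Since $r=1/H$, iterating the two claims gives $\E W_{\ell}\leq e^{2C}(V_0+Hm)$. Lemma \ref{lem:pilot} bounds $V_0$.
\end{proof}

\begin{remark}
The weight of a survivor changes by a factor of at least $e^{\eta}$ if it changes at all, so layer $\ell$ makes at most $W_{\ell}/\eta$ such changes. At the statistical precision and with a constant gap, the output is therefore a weighted sample covariance in which only polylogarithmically many weights change per update, on average.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $k$ and $\ell$, and condition on $R=R_{\ell-1}^k$. By \eqref{eq:dither}, the numbers $\xi_x=w_{\ell,x}^kq_x(R)$ are i.i.d.\ in $(e^{-\eta},1]$. Let $\bar\xi$ be their mean and let $u_x$ be the unit vector along $R^{-1/2}x$. Then
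\[
R^{-1/2}R_{\ell}^kR^{-1/2}=\bar\xi\,\frac{|X_k|}{p}M_{X_k}(R)+\sum_{x\in X_k}(\xi_x-\bar\xi)\,u_xu_x^{\top}.
\]
By Lemma \ref{lem:balance} and \eqref{eq:interval} we have $\frac12I\preceq M_{X_k}(R)\preceq 2I$. The first term on the right is thus at least $\frac{n}{4p}I$. The squares of the summands in the second term are at most $\eta^2u_xu_x^{\top}$, and these matrices add up to at most $\frac{4\eta^2n}{p}I$. We apply the matrix Hoeffding inequality, stated in the appendix, and take a union bound over $k$ and $\ell$. With probability at least $1-\delta/3$, for all $k$ and $\ell$,
\[
d_H\big(R_{\ell}^k,T_{X_k}(R_{\ell-1}^k)\big)\leq C\eta\sqrt{\frac{p}{n}\log\frac{pH(m+1)}{\delta}}\leq\frac{\epsilon}{2H}.
\]
Since $T_{X_k}$ is nonexpansive, $d_H(R_H^k,T_{X_k}^H(P^k))\leq\epsilon/2$. Lemma \ref{lem:contract} gives $d_H(T_{X_k}^H(P^k),Q_k^*)\leq 2^{-H/D}r\leq\epsilon/2$. This proves the accuracy bound.

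Intersect this event with those of Lemma \ref{lem:pilot} and Theorem \ref{thm:implement}. The intersection has probability at least $1-\delta\geq 1/2$. By these two results and Lemma \ref{lem:key}, the expected time conditioned on it is $\tO((m+n)p^2H(D^2+H)/\eta)$. Finally, $D$ and $H$ are $\tO(1/\sigma)$, and $1/\eta=\tO(\sigma^{-2}+\sigma^{-1}\epsilon^{-1}\sqrt{p/n})$.
\end{proof}

\section{Nearly Linear Total Time on a Fixed Dataset}\label{sec:static}

In this section $X$ is a fixed collection of $n$ unit vectors, and no lower bound on the gap is assumed. A \emph{weighted matrix} is a matrix $\sum_xw_xxx^{\top}$ with $w_x\geq 0$, stored as the list of its nonzero weights. It can be multiplied by a vector in $O(np)$ time, exactly as the sample covariance can. This is the access that Lanczos and conjugate gradient methods require.

\begin{theorem}\label{thm:static}
Let $\epsilon,\delta\in(0,1/2]$, and let $\Lambda\geq 1$ be a given upper bound on $\log(\lambda_{\max}(Q^*)/\lambda_{\min}(Q^*))$. With probability at least $1-\delta$, one can compute a weighted matrix $Q$ with $\res(Q)\leq\epsilon$ in time
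\[
\tO\big(\Lambda^3\,(np+p^3+p^2/\epsilon^2)\big).
\]
\end{theorem}

\begin{remark}
If $\sigma(X)\geq\sigma$, run the algorithm with accuracy $\epsilon/(5D)$. Lemma \ref{lem:contract} then gives $d_H(Q,Q^*)\leq\epsilon$, and only the last term of the running time changes, to $p^2/(\sigma\epsilon)^2$.
\end{remark}

The algorithm iterates the \emph{anchored} maps
\begin{align}\label{eq:G}
G_{\mu,A}(Q):=\frac{p}{n}\sum_{x\in X}\frac{xx^{\top}}{q_x(Q)^{1-\mu}\,q_x(A)^{\mu}},\qquad \mu\in[0,1],\ A\succ 0.
\end{align}
For $\mu=0$ this is $T$, and for $A=I$ it is the Lewis weight iteration of Cohen and Peng \cite{cohen}. We repeatedly move the anchor to the current solution and double $\mu$, as in the recursive regularization of Allen-Zhu \cite{allenzhu}. Each iteration uses a subsample of the points with nearly unbiased weights. These come from a Neumann series with independently sampled factors, a device used in \cite{lissa}.

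An iteration with noise level $\beta$ costs $\tO(p^2/\beta^2)$, and some stages need about $1/\epsilon$ iterations. Bounding the error of $K$ iterations by $K\beta$ would be too wasteful. The key lemma shows that the errors add like those of a martingale, although the map is nonlinear and the metric is not smooth. It relies on the following bound, which holds uniformly in the number of iterations and is proved in Appendix \ref{app:intro}.

\begin{lemma}\label{lem:smooth}
Let $G=G_{\mu,A}$, $j\geq 0$, $v\neq 0$ and $\psi(Q)=1/q_v(G^j(Q))$. Fix $Q\succ 0$, write $Q_E=Q^{1/2}(I+E)Q^{1/2}$ for symmetric $E$, and let the linear functional $\lambda$ be the derivative of $E\mapsto\log\psi(Q_E)$ at $0$. Then $|\lambda(E)|\leq\|E\|$, and for $\|E\|\leq 1/2$,
\[
\lambda(E)-2\|E\|^2\leq\log\psi(Q_E)-\log\psi(Q)\leq\lambda(E).
\]
\end{lemma}

\begin{lemma}\label{lem:martingale}
Let $G=G_{\mu,A}$ and $Q_{k+1}=G(Q_k)^{1/2}(I+E_k)G(Q_k)^{1/2}$. Suppose that $\|E_k\|\leq\beta\leq 1/2$, and that the mean of $E_k$ given the past has norm at most $\beta^2$. For each $K\geq 1$, with probability at least $1-\zeta$,
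\[
d(Q_K,G^K(Q_0))\leq 2\beta\sqrt{2K\log(2n/\zeta)}+3K\beta^2+2\beta.
\]
\end{lemma}

\begin{proof}
Fix $x\in X$ and let $\psi_j(Q)=1/q_x(G^j(Q))$. Since $\psi_j(G(Q))=\psi_{j+1}(Q)$, we can telescope:
\[
\log\frac{q_x(G^{K-1}(Q_0))}{q_x(Q_{K-1})}=\sum_{k=0}^{K-2}\Big(\log\psi_{K-2-k}(Q_{k+1})-\log\psi_{K-2-k}(G(Q_k))\Big).
\]
By Lemma \ref{lem:smooth}, term $k$ is within $2\beta^2$ of $\lambda_k(E_k)$, where the functional $\lambda_k$ is determined by the past. We have $|\lambda_k(E_k)|\leq\beta$, and its conditional mean is at most $\beta^2$ in absolute value. Azuma's inequality and a union bound show that, with probability at least $1-\zeta$, the sum is at most $a:=2\beta\sqrt{2K\log(2n/\zeta)}+3K\beta^2$ in absolute value for all $x\in X$. By \eqref{eq:G} this implies $d(G(Q_{K-1}),G^K(Q_0))\leq a$. The last perturbation adds at most $2\beta$.
\end{proof}

Appendix \ref{app:static} completes the proof of Theorem \ref{thm:static}.

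\section{Conclusions}

At the statistical precision, Tyler's M-estimator can be updated in $\tO(p^2)$ amortized time, and its weights can be computed from scratch in time nearly linear in $np+p^3$. Up to logarithms, these are the costs of updating the sample covariance and of building a sketched preconditioner for it. The update bound holds in expectation, for updates fixed in advance, and it depends polynomially on the inverse of the spectral gap. We do not know whether these restrictions can be removed. We have not optimized the logarithmic factors or the powers of $\sigma$, and we have not studied the algorithms experimentally or in finite precision.

\appendix

\bigskip
\noindent We use two tail bounds for independent random symmetric $p\times p$ matrices $Y_i$ \cite{tropp}.

\smallskip
\noindent\emph{Hoeffding.} If $\E Y_i=0$ and $Y_i^2\preceq B_i^2$ for fixed $B_i$, then $\Pr[\|\sum_iY_i\|\geq t]\leq 2p\exp(-t^2/(8\|\sum_iB_i^2\|))$.

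\smallskip
\noindent\emph{Chernoff.} If $Y_1,\dots,Y_s$ have common mean $\bar Y\succ 0$ and $0\preceq Y_i\preceq a\bar Y$, then for $\theta\in(0,1]$ their average lies between $(1-\theta)\bar Y$ and $(1+\theta)\bar Y$, except with probability $2p\exp(-\theta^2s/(3a))$.

\section{Proofs Missing from Section \ref{sec:intro}}\label{app:intro}

Lemma \ref{lem:contract} uses the case $\mu=0$ of Lemma \ref{lem:smooth}, so we prove the latter first.

\subsection{Proof of Lemma \ref{lem:smooth}}
\begin{proof}
The function $1/q_x(Q)=\min\{y^{\top}Qy : x^{\top}y=1\}$ is monotone and concave, and so is its power $1-\mu$. Hence $G$ is monotone and concave with respect to $\preceq$.

The map $\tilde G(P):=G(P^{-1})^{-1}$ has the same two properties. Indeed, with $t_x(P)=\frac{n}{p}(x^{\top}Px)^{1-\mu}q_x(A)^{\mu}$, we have for every vector $z$
\[
z^{\top}\tilde G(P)z=\min\Big\{\sum_xa_x^2\,t_x(P)\ :\ \sum_xa_xx=z\Big\},
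\]
which is a minimum of monotone concave functions of $P$. Compositions of monotone concave maps are monotone and concave. Therefore so are $\psi$ and $\tilde\psi(P):=1/\psi(P^{-1})=v^{\top}\tilde G^j(P)v$.

Monotonicity makes $\lambda$ nonnegative on positive semidefinite matrices. Since $\psi$ is homogeneous of degree at most $1$, we have $\lambda(I)\leq 1$. Together these give $|\lambda(E)|\leq\|E\|$.

Concavity of $\psi$ gives $\psi(Q_E)/\psi(Q)\leq 1+\lambda(E)$, which implies the upper bound. The derivative of $E'\mapsto\log\tilde\psi(Q^{-1/2}(I+E')Q^{-1/2})$ at $0$ is also $\lambda$. Take $E'=(I+E)^{-1}-I=-E+E^2(I+E)^{-1}$. Concavity of $\tilde\psi$ gives
\[
\psi(Q)/\psi(Q_E)\leq 1+\lambda(E')\leq 1-\lambda(E)+2\|E\|^2,
\]
which implies the lower bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contract}}
\begin{proof}
After a linear change of coordinates we may assume $Q^*=I$. The derivative of $T$ at $I$ is then $\mA$. This operator is self-adjoint and positive semidefinite, and it fixes $I$. Hence, for every symmetric $E$,
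\[
\Big\|\mA^D(E)-\frac{\trace(E)}{p}I\Big\|\leq(1-\sigma)^D\|E\|_F\leq\frac{\|E\|}{16}.
\]
Suppose first that $\rho\leq 1/2$. Rescale $Q$ so that $Q=I+E$ with $\|E\|=\tanh(\rho/2)\leq\rho/2$. Apply Lemma \ref{lem:smooth} at the point $I$, with $\mu=0$, $j=D$ and a unit vector $v$. Here $\psi(I)=1$ and $\lambda(E)=v^{\top}\mA^D(E)v$. As $v$ varies, $\log q_v(T^D(Q))$ therefore stays in an interval of length
\[
\|E\|/8+2\|E\|^2\leq\rho/16+\rho^2/2\leq\rho/2.
\]
This means $d_H(T^D(Q),I)\leq\rho/2$.

If $\rho>1/2$, let $Q'=Q^{1/(2\rho)}$. Then $d_H(Q',I)=1/2$ and $d_H(Q,Q')=\rho-1/2$. Nonexpansiveness and the first case give $d_H(T^D(Q),I)\leq\rho-1/4$.

Finally, $d_H(Q,T^D(Q))\leq 2D\,\res(Q)$, so $\rho\leq 2D\,\res(Q)+\max\{\rho/2,\rho-1/4\}$. When $2D\,\res(Q)<1/4$ the maximum must be $\rho/2$, and the last claim follows.
\end{proof}

\section{Proofs Missing from Section \ref{sec:alg}}\label{app:alg}

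\subsection{Proof of Observation \ref{obs:subset}}
\begin{proof}
Let $u_x$ and $v_x$ be the unit vectors of Definition \ref{def:gap} for $X$ and $Y$, respectively. Put $B=Q_X^{*-1/2}Q_Y^{*1/2}$ and $\rho=d_H(Q_X^*,Q_Y^*)$. Then $u_x=Bv_x/\|Bv_x\|$ for $x\in Y$, and the condition number of $B$ is $e^{\rho/2}$. For a symmetric traceless $Z$, let $Z'=B^{-1}ZB$. We have
\[
\min_z\|(Z-zI)u_x\|^2\geq e^{-\rho}\min_z\|(Z'-zI)v_x\|^2=e^{-\rho}\big(\|Z'v_x\|^2-(v_x^{\top}Z'v_x)^2\big).
\]
Sum over $x\in Y$ with weight $p/|Y|$. The terms $\|Z'v_x\|^2$ give $\|Z'\|_F^2$. The terms $(v_x^{\top}Z'v_x)^2$ depend only on the symmetric part of $Z'$, which is traceless, so they give at most $(1-\sigma(Y))\|Z'\|_F^2$. The claim follows since $\|Z'\|_F^2\geq\trace(Z'^2)=\|Z\|_F^2$ and the points of $X\setminus Y$ contribute nonnegative terms.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pilot}}

We use two results of Danon and Garber \cite{danon}. First, for any unit $u$ we have $L<1$, and the step in Algorithm \ref{alg:main} lowers $f$ by at least $\frac14\min\{1,L^2\}$. These are their Lemmas 2 and 3; their iterate is a positive multiple of ours. Second, for a symmetric matrix $Z$, a unit $u$ with $|u^{\top}Zu|\geq\frac12\|Z\|$ can be found with $O(\log(p/\zeta))$ matrix-vector products and failure probability $\zeta$. This is shown in the proof of their Theorem 2. We choose $\zeta$ so that, with probability $1-\delta/3$, all the calls counted below succeed.

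\begin{proof}
\emph{Accuracy.} For fixed $P$, an update changes $M(P)$ by $\pm(p\,uu^{\top}-M(P))/|X_k|$ for some unit $u$. Since $0\preceq M(P)\preceq pI$, this change has norm at most $p/n$. A run ends with $\|I-M(P)\|\leq\gamma/2$, and runs are $b\leq\gamma n/(2p)$ updates apart. Therefore both $P=P^{k-1}$ and $P=P^k$ satisfy $\|I-M_{X_k}(P)\|\leq\gamma$, and so $\res(P)\leq 2\gamma$. By Lemma \ref{lem:contract}, both are within Hilbert distance $8D\gamma=r$ of $Q_k^*$. They have equal determinants, so $d(P^k,P^{k-1})\leq 2r$.

\emph{Number of steps.} Let $g_x(Q)=\log q_x(Q)+\frac1p\log\det Q$. This function is scale-invariant and satisfies $|g_x(Q)-g_x(R)|\leq d_H(Q,R)$. Let $F_k=\sum_{x\in X_k}g_x=\frac{|X_k|}{p}f_{X_k}$, and consider the potential $F_k(P)-F_k(Q_k^*)\geq 0$. It starts at no more than $2nr$. An update involving the point $x$ raises it by at most $r$, because
\[
F_k(P)-F_k(Q_k^*)=F_{k-1}(P)-F_{k-1}(Q_k^*)\pm\big(g_x(P)-g_x(Q_k^*)\big)\leq F_{k-1}(P)-F_{k-1}(Q_{k-1}^*)+r.
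\]
Each step lowers it by at least $n\gamma^2/(64p)$. The total number of steps is thus
\[
K=O\Big(\frac{(m+n)\,p\,r}{n\gamma^2}\Big).
\]

\emph{Running time.} We avoid the matrix square root by storing a factor $B$ with $P=BB^{\top}$, together with $B^{-1}$ and all the values $q_x(P)$. The matrix $I-B^{-1}T(P)B^{-\top}$ is $I-M(P)$ in another orthonormal basis, and it can be applied to a vector in $O(np)$ time. In this basis the step reads
\[
B\gets B\big(I+(\sqrt{1-L}-1)uu^{\top}\big).
\]
It multiplies $\det P$ by $1-L$, and the stored quantities are updated in $O(np)$ time by the Sherman-Morrison formula. An insertion costs $O(p^2)$. The total time is $\tO((K+m/b)np+(m+n)p^2)=\tO((m+n)p^2D^2H)$.

\emph{Movement.} Consider a run of $j$ steps that takes $P$ to $P'$, and let $Z=\log(P^{-1/2}P'P^{-1/2})$, so that $\|Z\|\leq 2r\leq 1/4$. We claim that $\|Z\|_1\leq 4rj$. This is clear if $j\geq p$. If $j<p$, then before the final rescaling the corresponding logarithm has at most $j$ nonzero eigenvalues. Its spectrum contains $0$ and has diameter at most $2r$, so its trace norm is at most $2rj$. Rescaling subtracts the mean eigenvalue, which at most doubles the trace norm.

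With $u_x$ the unit vector along $P^{-1/2}x$, we have
\[
\big|\log(q_x(P')/q_x(P))\big|=\big|\log(u_x^{\top}e^{-Z}u_x)\big|\leq 2u_x^{\top}|Z|u_x.
\]
Summing over $x\in X_k$ gives at most $2\frac{|X_k|}{p}\|M_{X_k}(P)\|\,\|Z\|_1=O(nrj/p)$. Hence $V_0=O(nrK/p)=O((m+n)r^2/\gamma^2)=O((m+n)D^2)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:balance}}
\begin{proof}
Let $a_k=|X_k|/p$. Rounding gives $d(R_{\ell}^k,a_kT_{X_k}(R_{\ell-1}^k))\leq\eta$, and so $d(R_{\ell}^k,a_k^{\ell}T_{X_k}^{\ell}(P^k))\leq H\eta\leq r$. By \eqref{eq:interval} and Lemma \ref{lem:pilot},
\begin{align}\label{eq:near}
d(R_{\ell}^k,a_k^{\ell}P^k)\leq 2r.
\end{align}
This implies $d_H(R_{\ell}^k,Q_k^*)\leq 5r$. Since $|\log(a_k/a_{k-1})|\leq 1/n$, it also implies $d(R_{\ell}^k,R_{\ell}^{k-1})\leq 6r+H/n\leq 7r$. Applying the last bound to layer $\ell-1$ shows that the old and new weights of a survivor differ by a factor of at most $e^{8r}$.

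Choose $k'\in\{k-1,k\}$ with $X_{k'}=X_{k-1}\cup X_k$, and let $R'=R_{\ell}^{k'}$. By \eqref{eq:interval},
\[
\sum_{x\in X_{k'}}\frac{xx^{\top}}{q_x(R')}=a_{k'}T_{X_{k'}}(R')\preceq e^{5r}a_{k'}R'.
\]
By \eqref{eq:near} we have $d(R',a_{k'}R_{\ell-1}^{k'})\leq 4r$, and therefore $w_{\ell,x}^{k'}\,q_x(R')\leq e^{4r}/a_{k'}$. Thus \eqref{eq:balance} holds for $R'$.

In particular, the term of the inserted or deleted point is at most $\frac{2p}{n}R'\preceq rR'$. All other weights vary by a factor of at most $e^{8r}$. Every intermediate matrix $R$ therefore satisfies $d(R,R')=O(r)$, and \eqref{eq:balance} passes to $R$ with a larger constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:implement}}
\begin{proof}
Initializing the layers costs $O(Hnp^2)$. In layer $1$, the weights of survivors change only after a run of GAFW. The pilot stores all values $q_x(P)$, so we recompute these weights directly, in $O(n)$ time per run and $O(mp/\gamma)=O(mp/\eta)$ in total. In every layer, the weight of a new point costs $O(p^2)$. It remains to show, for $\ell\geq 1$, how to maintain $R_{\ell}$ and $R_{\ell}^{-1}$, and how to find the weight changes of layer $\ell+1$ when $\ell<H$.

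\emph{Steps.} We apply the net weight changes of layer $\ell$ in a fixed order. The change for a survivor is split into multiplications by $e^{\pm\eta}$. The change for the inserted or deleted point is split into $\lceil 1/\eta\rceil$ equal parts. Over all updates this gives a sequence of intermediate matrices $R^{(0)},\dots,R^{(N)}$ with
\[
N\leq(W_{\ell}+2m)/\eta.
\]
We always have $N=O(mn/\eta)$, because an update changes the weight of a survivor by a factor of at most $e^{8r}$. The sequence is determined by the pilot and the offsets of layers $1,\dots,\ell$, and we condition on it.

A step adds $\alpha yy^{\top}$ for a data-point $y$, with $|\alpha|\leq\eta\bar w_y$. The Sherman-Morrison formula gives, in $O(p^2)$ time, a vector $z_j$ with $(R^{(j)})^{-1}=(R^{(j-1)})^{-1}\pm z_jz_j^{\top}$. For a survivor $x$ of the current update, let $v_{x,j}=|\log q_x(R^{(j)})-\log q_x(R^{(j-1)})|$. The second inequality in \eqref{eq:balance}, and the computation \eqref{eq:l1} applied to a single step, give
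\begin{align}\label{eq:step}
v_{x,j}\leq\tau:=C\eta p/n,\qquad \sum_xv_{x,j}\leq C\eta.
\end{align}

\emph{Sketch.} We maintain $S_j=\sum_{i\leq j}g_iz_i^{\top}$, where the $g_i\sim\mathcal{N}(0,I_h/h)$ are independent. For $a<j$, let
\[
Y_x(a,j)=\sum_{a<i\leq j}(z_i^{\top}x)^2.
\]
This is the total variation of $q_x$ between steps $a$ and $j$. The quantity $\|S_jx-S_ax\|^2$ has the distribution of $Y_x(a,j)\chi_h^2/h$. Let $\mathcal{E}$ be the event that it is within a factor $2$ of $Y_x(a,j)$ for all $x,a,j$ and all layers. For $h=O(\log((m+n)H/(\eta\delta)))$, this event has probability at least $1-\delta/3$. We assume $\mathcal{E}$ from now on.

\emph{Monitoring a point.} The \emph{slack} $s_{x,j}$ is the distance from $-\log q_x(R^{(j)})$ to the grid $\eta(\mathbb{Z}-U_{\ell+1,x})$. It is uniform on $[0,\eta/2]$, since this offset is independent of the sequence. To \emph{refresh} $x$ at step $a$, we compute and store $q=q_x(R^{(a)})$, the rounded weight, the slack $s=s_{x,a}$, and $S_ax$. This takes $\tO(p^2)$ time. Afterwards we \emph{test} $x$ once every
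\[
t=\max\{1,\lfloor s/(8\tau)\rfloor\}
\]
steps, using a priority queue. A test at step $j$ takes $\tO(p)$ time, and it triggers a refresh if $\|S_jx-S_ax\|^2\geq sq/16$. A new point is refreshed at the end of the update that inserts it. A deleted point is dropped at the start of its update.

If a test at step $j$ does not trigger, then $Y_x(a,j)\leq sq/8$. So $q_x$ has stayed above $q/2$, and $\sum_{a<i\leq j}v_{x,i}\leq s/4$. Consequently, at every step $j$ before the next refresh,
\begin{align}\label{eq:slack}
\sum_{a<i\leq j}v_{x,i}\leq s/4+(t-1)\tau\leq s/2,\qquad\text{and so}\qquad s_{x,j}\leq 2s.
\end{align}
No grid point has been crossed, so the stored weight is correct. At the end of an update, the net changes of layer $\ell+1$ can thus be read from the points refreshed during it. By induction on updates and layers, the implementation reproduces Algorithm \ref{alg:main} exactly.

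If a test at step $j$ does trigger, then $Y_x(a,j)\geq sq/32$. This forces $\sum_{a<i\leq j}v_{x,i}\geq s/64$. Otherwise $q_x$ would have stayed below $2q$, and we would have $Y_x(a,j)\leq 2q\sum_iv_{x,i}<sq/32$.

\emph{Counting.} Charge each test equally to the $t$ steps that lead to it. We have $1/t\leq\min\{1,16\tau/s\}$. By \eqref{eq:slack} and the previous paragraph,
\[
\#\text{tests}\leq\sum_{j,x}\min\Big\{1,\frac{32\tau}{s_{x,j-1}}\Big\},\qquad
\#\text{triggered refreshes}\leq\sum_{j,x}\min\Big\{1,\frac{128\,v_{x,j}}{s_{x,j-1}}\Big\}.
\]
The right-hand sides do not involve the sketch. For $s$ uniform on $[0,\eta/2]$ we have $\E\min\{1,y/s\}=\phi(2y/\eta)$, where $\phi(u)=u(1+\log(1/u))$ on $[0,1]$ and $\phi(u)=1$ for $u>1$. This function is nondecreasing and concave. At most $2n$ points are monitored at any step. By \eqref{eq:step} and Jensen's inequality, the expected charges per step are at most
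\[
2n\,\phi(O(p/n))=O(p\log n)\ \text{tests}\qquad\text{and}\qquad 2n\,\phi(O(1/n))=O(\log n)\ \text{refreshes}.
\]
Each step therefore costs $\tO(p^2)$ in expectation. Summing over steps and layers proves the theorem.
\end{proof}

\section{Proofs Missing from Section \ref{sec:static}}\label{app:static}

We use the following consequence of fast subspace embeddings and the Johnson-Lindenstrauss lemma \cite{drineas}. Given a weighted matrix $Q\succ 0$ and $\theta\in(0,1)$, one can compute in time $\tO((np+p^3)/\theta^2)$ a matrix $B$ and numbers $\bar q_x$ such that
\begin{align}\label{eq:sketch}
d(BQB^{\top},I)\leq\theta,\qquad |\log(\bar q_x/q_x(Q))|\leq\theta\quad\text{for all }x\in X.
\end{align}
Here and below, the failure probability enters the running time only polylogarithmically.

For $\mu>0$, the map $G_{\mu,A}$ is a $(1-\mu)$-contraction in the complete metric $d$. We denote its fixed point by $J_{\mu,A}$. Let $c_0$ be a sufficiently small universal constant. The next two lemmas share the following setting, where $G=G_{\mu,A}$ and $J=J_{\mu,A}$:
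\begin{align}\label{eq:setting}
Q_0\text{ is a weighted matrix},\qquad A\in\{I,Q_0\},\qquad d(Q_0,J)\leq c_0,\qquad \mu\,d(A,J)\leq 1.
\end{align}

\begin{lemma}[A cheap iteration]\label{lem:cheap}
Assume \eqref{eq:setting}, and let $B$ and $\bar q_x$ satisfy \eqref{eq:sketch} for $Q_0$ with $\theta=c_0$. Let $Q$ be a weighted matrix with $d(Q,J)\leq 2c_0$, and let $\beta,\zeta\in(0,1/2]$. After one pass over the weights of $Q$ and $Q_0$, we can generate in time $\tO(p^2/\beta^2)$ a weighted matrix $G(Q)^{1/2}(I+E)G(Q)^{1/2}$ with $\tO(p/\beta^2)$ terms, such that
\[
\Pr[\|E\|>\beta]\leq\zeta,\qquad \big\|\E[E\,1_{\|E\|\leq\beta}]\big\|\leq\beta^2.
\]
\end{lemma}

\begin{proof}
Let $\xi=c\zeta\beta^2/p$, $h=\lceil\log_2(1/\xi)\rceil$, $s'=\lceil Ch\log p\rceil$ and $s=ps'$. Note that $d(BQB^{\top},I)=O(c_0)$, and that $\bar q_x$, $q_x(Q)$ and $\|Bx\|^2$ agree up to factors $e^{O(c_0)}$.

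\emph{Estimating $q_x(Q)$.} Write $Q=\sum_yw_yyy^{\top}$. Let $\hat Q$ be the average of $s$ independent terms $w_yyy^{\top}/\pi_y$, where $y$ is drawn with probability $\pi_y\propto w_y\bar q_y$. Since $\sum_yw_yq_y(Q)=p$, each term is at most $2pQ$. By the Chernoff bound, $\|I-B\hat QB^{\top}\|=O(c_0)$ except with probability $2pe^{-\Omega(s')}$. Take independent copies $\hat Q_1,\dots,\hat Q_h$ and an $s'\times p$ matrix $\Gamma$ of independent signs scaled by $1/\sqrt{s'}$. Set
\[
F=\sum_{j=0}^h\prod_{i=1}^j(I-B\hat Q_iB^{\top}),\qquad z_x=(\Gamma Bx)^{\top}(\Gamma FBx).
\]
By independence, $\E F$ is the Neumann series of $(BQB^{\top})^{-1}$ truncated at degree $h$. Hence $\E z_x=(1\pm O(\xi))q_x(Q)$.

We always have $|z_x|\leq p^{O(h)}\bar q_x$. For each fixed $x$, the Chernoff bound above and the Johnson-Lindenstrauss lemma give $z_x=(1\pm O(c_0))\bar q_x$, except with probability $O(hp)e^{-\Omega(s')}$. Let $\bar z_x$ be $z_x$ clipped to $[\frac34\bar q_x,\frac54\bar q_x]$. By the choice of $s'$, clipping changes the mean by at most $\xi\bar q_x$.

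The matrices $\Gamma B$ and $\Gamma FB$ can be computed row by row in $\tO(p^2)$ time. After that, each $\bar z_x$ costs $\tO(p)$.

\emph{Estimating the weights.} For $a\in[0,1]$, take $h$ independent copies of this construction and form
\[
\bar q_x^{-a}\sum_{j=0}^h\binom{-a}{j}\prod_{i=1}^j\big(\bar z_x^{(i)}/\bar q_x-1\big).
\]
The binomial coefficients are at most $1$ in absolute value. This quantity therefore lies in $[\frac23,\frac43]\,\bar q_x^{-a}$, and its mean is $(1\pm O(\xi))q_x(Q)^{-a}$. We use it with $a=1-\mu$. If $A=Q_0$, we multiply by an independent estimate of $q_x(A)^{-\mu}$ of the same kind. If $A=I$, that factor equals $1$. With $t_x=q_x(Q)^{\mu-1}q_x(A)^{-\mu}$, we obtain estimates $\hat t_x$ such that
\[
0<\hat t_x\leq 2t_x,\qquad \E\hat t_x=(1\pm O(\xi))\,t_x.
\]

\emph{One block.} Independently of the above, draw $s$ points $x_1,\dots,x_s$ uniformly from $X$, and let $Y=\frac{p}{s}\sum_i\hat t_{x_i}x_ix_i^{\top}$. Its weights are computed in $\tO(p^2)$ time, and $d(\E Y,G(Q))=O(\xi)$. Since $d(G(Q),J)\leq 2c_0$ and $\mu\,d(A,J)\leq 1$, we have $t_xq_x(G(Q))\leq e^{1+4c_0}\leq 3$. Thus $Y\preceq 6p\,G(Q)$ always. The Chernoff bound for $\frac{p}{s}\sum_it_{x_i}x_ix_i^{\top}$ gives $Y\preceq 4G(Q)$, except with probability $2pe^{-\Omega(s')}\leq\xi^3$.

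\emph{Averaging.} We output the average of $N=\lceil C\beta^{-2}\log(p/\xi)\rceil$ independent blocks. For the analysis, replace every block that violates $Y\preceq 4G(Q)$ by zero. This changes the mean by $O(\xi)$ relative to $G(Q)$, and it changes the output with probability at most $N\xi^3=O(\xi)$. The Hoeffding bound for the modified blocks now gives $\Pr[\|E\|>\beta]=O(\xi)\leq\zeta$. Finally, $\|\E E\|=O(\xi)$ and $\|E\|\leq 6p$ always, so the truncated mean has norm $O(p\xi)\leq\beta^2$.
\end{proof}

\begin{lemma}\label{lem:solve}
Assume \eqref{eq:setting} and let $\alpha\in(0,c_0]$. With probability at least $1-\zeta$, a weighted matrix within distance $\alpha$ of $J$ can be computed in time $\tO(np+p^3+p^2/(\mu\alpha)^2)$.
\end{lemma}

\begin{proof}
Compute \eqref{eq:sketch} once for $Q_0$. Let $K=\lceil\mu^{-1}\log(1/\alpha)\rceil$ and $\beta=c\alpha/\sqrt{K\log(nK/\zeta)}$. Apply Lemma \ref{lem:cheap} $K$ times in succession, starting from $Q_0$, each time with failure probability $\zeta/(3K)$. The iterations cost $\tO(n+Kp^2/\beta^2)$, which is within the stated bound.

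Consider a modified process in which $E_k$ is replaced by $0$ whenever $\|E_k\|>\beta$ or $d(Q_k,J)>2c_0$. It satisfies the hypotheses of Lemma \ref{lem:martingale}. With probability at least $1-\zeta/3$ it therefore has $d(Q_k,G^k(Q_0))\leq\alpha/2$ for all $k\leq K$. In that case
\[
d(Q_k,J)\leq(1-\mu)^kc_0+\alpha/2,
\]
which is at most $2c_0$ for all $k$ and at most $\alpha$ for $k=K$. The second kind of replacement then never occurs. The first kind occurs with probability at most $\zeta/3$. Outside these events the modified process coincides with the real one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:static}}
\begin{proof}
Comparing the weights in \eqref{eq:T} and \eqref{eq:G} gives, for all $Q,R\succ 0$,
\[
d(G_{\mu,A}(Q),T(R))\leq(1-\mu)\,d(Q,R)+\mu\,d(A,R).
\]
Let $J=J_{\mu,A}$. Taking $Q=R=J$ gives $\res(J)\leq\mu\,d(A,J)$. Taking $Q=J$ and any $R$ gives $d(J,R)\leq d(A,R)+\res(R)/\mu$. Therefore
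\begin{align}\label{eq:anchor}
\res(J)\leq\mu\,d(A,J)\leq\res(R)+2\mu\,d(A,R)\qquad\text{for all }R\succ 0.
\end{align}
With $A=I$ and $R=Q^*$, this shows $d(I,J_{\mu,I})\leq 2\Lambda$ and $\res(J_{\mu,I})\leq 2\Lambda\mu$. It follows that $G_{\mu',I}$ moves $J_{\mu,I}$ by at most $2\Lambda|\mu-\mu'|$. By the contraction property,
\begin{align}\label{eq:path}
d(J_{\mu,I},J_{\mu',I})\leq 2\Lambda|\mu-\mu'|/\mu'.
\end{align}

Let $\alpha_0=c_0/10$. Let $t\geq 1$ be the least integer for which $\epsilon':=2^{-t}\alpha_0$ is at most $\epsilon/(4t+3)$, so that $1/\epsilon'=\tO(1/\epsilon)$. The algorithm has three phases.

\emph{Phase 1: a coarse start.} Put $\mu=1/(2\Lambda)$. Iterate $G_{\mu,I}$ from $I$, where all $q_x$ equal $1$, and compute the later weights by \eqref{eq:sketch} with $\theta=\alpha_0\mu/2$. Each iteration multiplies the distance to $J_{\mu,I}$ by at most $1-\mu$ and adds at most $\theta$. After $\tO(\Lambda)$ iterations the distance is at most $\alpha_0$. The cost is $\tO(\Lambda^3(np+p^3))$.

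\emph{Phase 2: weakening the anchor.} Repeatedly divide $\mu$ by $1+\alpha_0/\Lambda$, until $2\Lambda\mu\leq\epsilon'$. By \eqref{eq:path}, each division moves the fixed point by at most $2\alpha_0$. So \eqref{eq:setting} holds with $A=I$ and the current matrix as $Q_0$, and Lemma \ref{lem:solve} restores the distance $\alpha_0$. There are $\tO(\Lambda)$ stages, each costing $\tO(np+p^3+\Lambda^2p^2/\epsilon^2)$. We end with a weighted matrix $A_0$ and a matrix $J_0$ such that $d(A_0,J_0)\leq\alpha_0$ and $\res(J_0)\leq\epsilon'$.

\emph{Phase 3: moving the anchor.} For $i=1,\dots,t$, let $\mu_i=2^{i-t}$, $\alpha_i=2^{-i}\alpha_0$ and $J_i=J_{\mu_i,A_{i-1}}$. Note that $\mu_i\alpha_i=\epsilon'$. Suppose inductively that $d(A_{i-1},J_{i-1})\leq\alpha_{i-1}$ and $\res(J_{i-1})\leq(4i-3)\epsilon'$. Inequality \eqref{eq:anchor} with $R=J_{i-1}$ gives
\[
\res(J_i)\leq\mu_i\,d(A_{i-1},J_i)\leq(4i-3)\epsilon'+2\mu_i\alpha_{i-1}=(4i+1)\epsilon'.
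\]
In particular $d(A_{i-1},J_i)\leq(4i+1)2^{-i}\alpha_0\leq c_0$, so \eqref{eq:setting} holds with $Q_0=A=A_{i-1}$. Lemma \ref{lem:solve} returns $A_i$ with $d(A_i,J_i)\leq\alpha_i$ in time $\tO(np+p^3+p^2/\epsilon^2)$. This completes the induction.

We output $A_t$. Since $T$ is nonexpansive and $\alpha_t=\epsilon'$,
\[
\res(A_t)\leq\res(J_t)+2\alpha_t\leq(4t+3)\epsilon'\leq\epsilon.
\]
Adding the costs of the three phases, and dividing $\delta$ among the $\tO(\Lambda)$ randomized calls, proves the theorem.
\end{proof}

\end{document}
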